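# The Limits of Recycling Randomness: A Superlinear Lower Bound for Gaussian Budgets and Real Sum-of-Squares Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured random feature maps fill an $m\times n$ matrix with linear combinations of only $t\ll mn$ independent Gaussians. We ask how small this budget can be if the kernel estimate is to be as accurate as with an unstructured Gaussian matrix. For the Gaussian kernel, the question is equivalent to Hurwitz's 1898 problem of writing $(x_1^2+\dots+x_n^2)(y_1^2+\dots+y_m^2)$ as a sum of $t$ squares of real bilinear forms. We prove that $t\ge (mn)^{3/5-o(1)}$, so that $t\ge n^{6/5-o(1)}$ in the square case. To our knowledge this is the first superlinear lower bound for the real Hurwitz problem. The previous bound was $(2-o(1))n$, and superlinear bounds were known only for integer coefficients. The argument is stable: every unbiased square construction with budget $rn$ has relative excess variance at least $cr^{-20}-1/n$, while $2/r$ is achievable.

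## 1. Introduction

A random feature map sends $x\in\mathbb R^n$ to
$$\Psi(x)=\frac1{\sqrt m}\,\sigma(Mx),$$
where $\sigma$ acts coordinatewise and $M$ is a random $m\times n$ matrix. When $M$ has independent Gaussian entries, inner products of features estimate a kernel determined by $\sigma$ (Rahimi & Recht, 2007).

Dense matrices are expensive, and Fastfood (Le et al., 2013) showed that structured ones can replace them. Choromanski & Sindhwani (2016) placed many such constructions in one framework, the $\mathcal P$-model. There every entry of $M$ is a linear form in a Gaussian vector of length $t$, called the *budget of randomness*. Circulant matrices have $t=n$, and Toeplitz-like matrices of displacement rank $r$ have $t=rn$. They bounded the additional variance caused by recycling, and observed that the error approaches that of a dense matrix as $r$ grows.

This leaves open whether the loss is necessary. Sometimes it is not. The $4\times4$ matrix of multiplication by a Gaussian quaternion uses four Gaussians, and its Gaussian kernel estimate has exactly the same law as with sixteen. Could a well-designed matrix do the same in every dimension with a linear or nearly linear budget? We show that it cannot.

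The contributions of this paper are the following.

- We identify lossless $\mathcal P$-models with real sum-of-squares formulas (Lemma 4.1).
- We prove that such a formula needs $\Omega\big((mn)^{3/5}/\log^{8/5}(mn)\big)$ squares (Theorem 4.2). This is the main result.
- We prove a budget–variance tradeoff for every unbiased square $\mathcal P$-model, including those with random preprocessing (Theorem 4.3). In particular, no budget of order $n$ makes the ratio of structured to unstructured variance tend to one.

## 2. Background and Preliminaries

We write $\langle A,B\rangle=\operatorname{tr}A^TB$. The Schatten $p$-norm is $\|\cdot\|_p$, so $\|\cdot\|_2$ is the Frobenius norm, and the operator norm is $\|\cdot\|$. The letter $c$ denotes positive absolute constants.

### 2.1 Random Features for the Gaussian Kernel

The kernel $\mathcal K(x,z)=e^{-|x-z|^2/2}$ is estimated by
$$\tilde{\mathcal K}_M(x,z)=\frac1m\sum_{i=1}^m\cos\big((M(x-z))_i\big).$$
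We denote by $\tilde{\mathcal K}_{\mathbf G}$ the estimate obtained from independent $\mathcal N(0,1)$ entries. Guarantees for particular structured matrices appear in the papers above and, more recently, in Mahabadi et al. (2026). Orthogonal random features (Yu et al., 2016) depend nonlinearly on their Gaussian input and lie outside the model studied here.

### 2.2 Sum-of-Squares Formulas

A real *sum-of-squares formula of size $[m,n,t]$* is a family $W_1,\dots,W_t\in\mathbb R^{m\times n}$ such that
$$\sum_{\alpha=1}^t (y^TW_\alpha x)^2=|x|^2|y|^2\qquad(x\in\mathbb R^n,\ y\in\mathbb R^m).\tag{1}$$
Hurwitz (1898) proved that size $[n,n,n]$ occurs only for $n=1,2,4,8$, and asked for the least $t$ in general. Shapiro (2000) surveys the subject. For $m=n$, the earlier bounds known to us are as follows.

- **Upper bound.** The Hurwitz–Radon construction gives $t=O(n^2/\log n)$.
- **Real coefficients.** Topological methods, originating with Hopf and Stiefel, give $t\ge(2-o(1))n$ (see James, 1963; Hrubeš et al., 2011). They use only that the bilinear map has no zero divisors. Such arguments cannot pass $2n-1$, the value attained by polynomial multiplication.
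- **Integer coefficients.** Hrubeš, Wigderson & Yehudayoff (2013) proved $t=\Omega(n^{6/5})$. This is the closest earlier result. Its proof relies on the combinatorial description of integer formulas, which real formulas do not have.
- **Complex coefficients.** Hrubeš (2024) constructed formulas with $O(n^{1.62})$ squares. A lower bound $n^{1+\varepsilon}$ over $\mathbb C$ would imply exponential lower bounds for noncommutative circuits (Hrubeš et al., 2011).

## 3. Gaussian Budgets and Excess Variance

### 3.1 The Model

**Definition 3.1** (after Choromanski & Sindhwani, 2016). An $m\times n$ *$\mathcal P$-model with budget $t$* is a sequence $\mathcal P=(P_1,\dots,P_m)$ of real $t\times n$ matrices. It generates the matrix $M$ with rows $g^TP_i$, where $g\sim\mathcal N(0,I_t)$. The sequence $\mathcal P$ may be random, independently of $g$.

Equivalently, $M=\sum_\alpha g_\alpha W_\alpha$ with $W_\alpha(i,a)=P_i(\alpha,a)$. Every centered, jointly Gaussian matrix has this form, with $t$ the rank of its covariance. Linear preprocessing of the data, such as a randomized Hadamard transform, can be absorbed into $\mathcal P$.

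**Definition 3.2.** A model is *unbiased* if $\mathbb E\tilde{\mathcal K}_M(x,z)=\mathcal K(x,z)$ for all $x,z$. It is *lossless* if, in addition, $\operatorname{Var}\tilde{\mathcal K}_M(x,z)=\operatorname{Var}\tilde{\mathcal K}_{\mathbf G}(x,z)$ for all $x,z$.

**Definition 3.3.** The *excess* of a model is
$$\Delta[\mathcal P]=\frac1m\,\mathbb E\sum_{i\ne j}(u^TP_i^TP_ju)^2,$$
where the expectation is over $\mathcal P$ and a uniformly random unit vector $u$.

To compute it we use the standard identity
$$\mathbb E(u^TAu)^2=\frac{2\|(A+A^T)/2\|_2^2+(\operatorname{tr}A)^2}{n(n+2)}.\tag{2}$$

### 3.2 Examples

**Circulant matrices.** Here $m=t=n$, and $P_i^TP_j$ is a nontrivial cyclic shift for $i\neq j$. For odd $n$, (2) gives $\Delta=(n-1)/(n+2)$. Orthogonal preprocessing does not change this value.

**Stacked circulant blocks.** Divide $n$ rows into $r$ groups of size at most $\lceil n/r\rceil$, and take each group from an independent circulant matrix. Then $t=rn$, and (2) gives $\Delta\le2/r$.

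**Hurwitz–Radon blocks.** If $n$ is a power of two, there is a formula of size $[2\log_2n,n,n]$. Stacking independent copies gives a square model with $\Delta=0$ and $t=O(n^2/\log n)$.

## 4. Theoretical Results

The proofs are given in the Appendix. The first statement shows that $\Delta$ measures the relative increase in variance.

**Lemma 4.1 (Lossless models).**

(a) A model is unbiased if and only if $P_i^TP_i=I_n$ almost surely for every $i$.

(b) Consider an unbiased model and a distance $h>0$. The ratio $\operatorname{Var}\tilde{\mathcal K}_M/\operatorname{Var}\tilde{\mathcal K}_{\mathbf G}$ at $x-z=hu$, averaged over unit vectors $u$, lies between $1+\kappa(h)\Delta[\mathcal P]$ and $1+\Delta[\mathcal P]$. Here $\kappa(h)=h^4/(2\cosh h^2-2)$.

(c) A lossless $m\times n$ model with budget $t$ exists if and only if a real sum-of-squares formula of size $[m,n,t]$ exists.

**Theorem 4.2 (Superlinear lower bound).** Every real sum-of-squares formula of size $[m,n,t]$ with $mn\ge2$ satisfies
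$$t\ \ge\ c\,\frac{(mn)^{3/5}}{\log^{8/5}(mn)}.$$
The same bound holds for the budget of every lossless $m\times n$ model.

Thus the exponent $6/5$, previously known for integer formulas, holds for all real formulas. The next result covers models that are only approximately lossless.

**Theorem 4.3 (Budget–variance tradeoff).** Every unbiased $n\times n$ model with budget $t$ satisfies
$$\Delta[\mathcal P]\ \ge\ c\Big(\frac nt\Big)^{20}-\frac1n .$$

For $1/n\le\varepsilon\le1$, the least budget that achieves excess $\varepsilon$ therefore lies between $cn\varepsilon^{-1/20}$ and $O(n/\varepsilon)$.

**Low displacement rank.** The Toeplitz-like semi-Gaussian matrices of Choromanski & Sindhwani have $t=rn$. However their skew-circulant factors are chosen, a square lossless matrix of this kind needs $r\ge n^{1/5-o(1)}$. An unbiased one has excess at least $cr^{-20}-1/n$.

**Idea of the proofs.** Let $\Gamma$ be the covariance of the entries of $M$. Identity (1) says that $\Gamma-I$ changes sign under partial transposition. Hence $(\Gamma-I)^{\otimes3}$ has zero expectation in every real vector of the form (row tensor) $\otimes$ (column tensor). On such vectors, three copies of $\Gamma$ are no larger than two copies, up to a constant.

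On the other hand, if $\Gamma$ has low rank, the same sign rule forces a different rearrangement of $\Gamma$ to have a large fourth moment. From that moment we build row and column tensors on which the third copy of $\Gamma$ gains a polynomial factor. The two conclusions are incompatible when $t$ is small.

The two rearrangements are the partial transpose (Peres, 1996) and the realignment (Chen & Wu, 2003) of quantum information theory. Testing several copies of a map on inputs entangled across the copies is also familiar there (Hayden & Winter, 2008).

## 5. Conclusions

Linear recycling of Gaussians has an unavoidable statistical cost, and removing that cost entirely is Hurwitz's problem. We have shown that the required budget exceeds the dimension by a polynomial factor. We have not determined its order, which lies between $n^{6/5-o(1)}$ and $O(n^2/\log n)$. The exponent $20$ in Theorem 4.3 has not been optimized. The proofs use positivity of $\Gamma$, so they do not apply to complex formulas and give no circuit lower bounds.

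## Appendix

### A.1 Notation and proof of Lemma 4.1

For a family $W_1,\dots,W_t\in\mathbb R^{m\times n}$, put
$$\Gamma(ia,jb)=\sum_\alpha W_\alpha(i,a)W_\alpha(j,b)=(P_i^TP_j)(a,b).$$
This is a positive semidefinite operator on $\mathbb R^{m\times n}$ of rank at most $t$. The *partial transpose* of an operator $B$ on this space is $B^\tau(ia,jb)=B(ib,ja)$. The *realignment* of $\Gamma$ is the $m^2\times n^2$ matrix $R(ij,ab)=\Gamma(ia,jb)$. As linear maps on matrices,
$$\Gamma V=\sum_\alpha\langle W_\alpha,V\rangle W_\alpha,\qquad \Gamma^\tau V=\sum_\alpha W_\alpha V^TW_\alpha,\qquad RY=\sum_\alpha W_\alpha YW_\alpha^T .$$
The operator $\Gamma^\tau$ is symmetric. All three maps have the same Frobenius norm, and none changes under an orthogonal change of the index $\alpha$. We may therefore assume that the $W_\alpha$ are pairwise orthogonal. Then $\Gamma W_\alpha=\rho_\alpha W_\alpha$ with $\rho_\alpha=\|W_\alpha\|_2^2$.

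*Proof of Lemma 4.1.* (a) At $x-z=hu$ the mean of the estimate is $\frac1m\sum_i\mathbb Ee^{-h^2|P_iu|^2/2}$. By uniqueness of Laplace transforms, this equals $e^{-h^2/2}$ for all $h$ exactly when $|P_iu|=1$ almost surely for all $i$. Apply this to a countable dense set of unit vectors.

(b) Conditionally on $\mathcal P$, the coordinates of $Mu$ are standard Gaussians with correlations $c_{ij}=u^TP_i^TP_ju$. The conditional mean of the estimate is constant, so
$$\operatorname{Var}\tilde{\mathcal K}_M=\frac{e^{-h^2}}{m^2}\,\mathbb E\sum_{i,j}\big(\cosh(h^2c_{ij})-1\big).$$
The diagonal terms give $\operatorname{Var}\tilde{\mathcal K}_{\mathbf G}$. For the other terms use
$$h^4s^2/2\le\cosh(h^2s)-1\le s^2(\cosh h^2-1)\qquad(|s|\le1).$$

(c) By (a) and (b), a lossless model has a realization with $x^TP_i^TP_jx=\delta_{ij}|x|^2$ for all $x,i,j$. This is (1). Conversely, (1) gives $Mx\sim\mathcal N(0,|x|^2I_m)$ for every $x$. ∎

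By polarization, (1) is equivalent to
$$\Gamma+\Gamma^\tau=2I.\tag{3}$$
It also implies
$$\sum_\alpha W_\alpha W_\alpha^T=nI_m,\quad\sum_\alpha W_\alpha^TW_\alpha=mI_n,\quad\operatorname{tr}\Gamma=mn,\quad\|\Gamma\|\le\min(m,n),\tag{4}$$
and $t\ge\max(m,n)$. For the bound on $\|\Gamma\|$, note that $\Gamma^{1/2}$ preserves the norm of rank-one matrices. Hence $\|\Gamma^{1/2}V\|_2\le\|V\|_1\le\sqrt{\min(m,n)}\,\|V\|_2$.

### A.2 Two general inequalities

In this subsection the family $(W_\alpha)$ is arbitrary. Put
$$w(\alpha,\beta,\gamma,\delta)=\operatorname{tr}(W_\alpha W_\beta^TW_\gamma W_\delta^T).$$
Since $R=\sum_\alpha W_\alpha\otimes W_\alpha$, we have
$$\|R\|_4^4=\sum w(\alpha,\beta,\gamma,\delta)^2.\tag{5}$$

**Lemma A.1.** Let $f_\alpha\ge0$, and define $ZV=\sum_\alpha f_\alpha W_\alpha V^TW_\alpha$. Then
$$\operatorname{tr}(Z\Gamma^\tau Z\Gamma^\tau)\le\sum f_\alpha f_\gamma\,w(\alpha,\beta,\gamma,\delta)^2 .$$
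In particular, $\operatorname{tr}(\Gamma^\tau)^4\le\|R\|_4^4$.

*Proof.* The operator $Z\Gamma^\tau Z\Gamma^\tau$ sends $V$ to
$$\sum f_\alpha f_\gamma\,(W_\alpha W_\beta^TW_\gamma W_\delta^T)\,V\,(W_\delta^TW_\gamma W_\beta^TW_\alpha).$$
Its trace is $\sum f_\alpha f_\gamma\,w(\alpha,\beta,\gamma,\delta)\,w(\alpha,\delta,\gamma,\beta)$. Apply Cauchy–Schwarz. ∎

Next we define the test tensors. Let $(A_\alpha)_{\alpha\in\mathcal A}$ be another finite family of $m\times n$ matrices. For $a\in[n]$, $j\in[m]$ and $\beta\in\mathcal A$, define $u_{a\beta}\in(\mathbb R^m)^{\otimes3}$ and $v_{j\beta}\in(\mathbb R^n)^{\otimes3}$ by
$$u_{a\beta}(i_1,i_2,i_3)=\sum_{\alpha\in\mathcal A}A_\alpha(i_1,a)\,(A_\alpha A_\beta^T)(i_2,i_3),$$
$$v_{j\beta}(b_1,b_2,b_3)=\sum_{\gamma\in\mathcal A}A_\gamma(j,b_3)\,(A_\gamma^TA_\beta)(b_2,b_1).$$
Thus $v$ is obtained from $u$ by transposing every $A_\alpha$ and reversing the three factors. Pairing $i_k$ with $b_k$, we regard $u\otimes v$ as an element of $(\mathbb R^{m\times n})^{\otimes3}$. Set
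$$\xi_{aj}=\sum_\beta u_{a\beta}\otimes v_{j\beta},\qquad J=\sum_{a,j}\langle\xi_{aj},\Gamma^{\otimes3}\xi_{aj}\rangle .$$
Writing $\tilde A_\alpha=\Gamma^\tau A_\alpha$, also set
$$\Theta=\sum_{\alpha,\beta,\gamma\in\mathcal A}\big\langle\tilde A_\alpha A_\beta^TA_\gamma,\ \Gamma^\tau(A_\alpha A_\beta^T\tilde A_\gamma)\big\rangle .$$

**Lemma A.2.** $\displaystyle\Theta^2\le J\sum_{p_1,p_2,p_3}\|W_{p_1}^TW_{p_2}W_{p_3}^T\|_2^2.$

*Proof.* We claim that
$$\Theta=\sum_{a,j,p_1,p_2,p_3}(W_{p_1}^TW_{p_2}W_{p_3}^T)(a,j)\ \langle W_{p_1}\otimes W_{p_2}\otimes W_{p_3},\xi_{aj}\rangle .$$
The squares of the inner products on the right sum to $J$, so the lemma follows by Cauchy–Schwarz.

To check the claim, fix $\alpha,\beta,\gamma$ and expand the first factor as $\sum_{i,b}W_{p_1}(i,a)W_{p_2}(i,b)W_{p_3}(j,b)$. Then
$$\sum_{p_1,a,i_1}W_{p_1}(i,a)A_\alpha(i_1,a)W_{p_1}(i_1,b_1)=\tilde A_\alpha(i,b_1),$$
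$$\sum_{p_3,j,b_3}W_{p_3}(i_3,b_3)A_\gamma(j,b_3)W_{p_3}(j,b)=\tilde A_\gamma(i_3,b).$$
Summing over $b_1$ and $i_3$ produces $M_1(i,b_2)$ and $M_2(i_2,b)$, where $M_1=\tilde A_\alpha A_\beta^TA_\gamma$ and $M_2=A_\alpha A_\beta^T\tilde A_\gamma$. What remains is
$$\sum M_1(i,b_2)\,W_{p_2}(i,b)\,M_2(i_2,b)\,W_{p_2}(i_2,b_2)=\langle M_1,\Gamma^\tau M_2\rangle .\qquad∎$$

To bound $J$ from above, define for operators $B_1,B_2,B_3$ on $\mathbb R^{m\times n}$
$$[B_1,B_2,B_3]=\sum_{a,j,\beta,\beta'}\big\langle u_{a\beta}\otimes v_{j\beta'},\ (B_1\otimes B_2\otimes B_3)\,u_{a\beta}\otimes v_{j\beta'}\big\rangle .$$
Exchanging the two column tensors in such an inner product amounts to partially transposing all three operators. Therefore
$$[B_1,B_2,B_3]=[B_1^\tau,B_2^\tau,B_3^\tau],\tag{6}$$
$$J=\sum_{a,j,\beta,\beta'}\big\langle u_{a\beta}\otimes v_{j\beta'},\ (\Gamma^\tau)^{\otimes3}\,u_{a\beta'}\otimes v_{j\beta}\big\rangle.\tag{7}$$

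### A.3 Proof of Theorem 4.2

Assume (1). For $\rho_\alpha>0$ write $V_\alpha=W_\alpha/\sqrt{\rho_\alpha}$. These are orthonormal eigenvectors of $\Gamma$. We first restrict the formula so that they do not concentrate on any row or column direction.

**Lemma A.3.** Put $\Phi=t\ln(1+\sqrt{mn})$. The formula has a restriction to subspaces of dimensions at least $m/2$ and $n/2$ whose eigenvectors satisfy
$$\sum_{\rho_\alpha\ge1}V_\alpha V_\alpha^T\preceq\frac{4\Phi}mI,\qquad\sum_{\rho_\alpha\ge1}V_\alpha^TV_\alpha\preceq\frac{4\Phi}nI .$$

*Proof.* Restricting $x$ and $y$ to subspaces preserves (1) and replaces $\Gamma$ by a compression. The potential $\ln\det(I+\Gamma)$ is always nonnegative. By (4), it is initially at most $\Phi$.

For the current formula let $\Pi=\Gamma(I+\Gamma)^{-1}$. For a unit vector $e$ in the current space of $y$'s, let $\Pi_e$ be the compression of $\Pi$ to the matrices of the form $ex^T$. Restricting $y$ to $e^\perp$ gives an operator $\Gamma'$, and Jacobi's identity for complementary minors shows that
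$$\frac{\det(I+\Gamma')}{\det(I+\Gamma)}=\det(I-\Pi_e)\le\exp(-\operatorname{tr}\Pi_e),\qquad\operatorname{tr}\Pi_e=\sum_\alpha\frac{\rho_\alpha}{1+\rho_\alpha}|V_\alpha^Te|^2 .$$

Delete a row direction whenever this trace exceeds $2\Phi/m$. Likewise delete a column direction whenever the analogous trace exceeds $2\Phi/n$. The potential permits at most $m/2$ deletions of the first kind and $n/2$ of the second. When the process stops, the claim follows because $\rho/(1+\rho)\ge1/2$ for $\rho\ge1$. ∎

The next lemma is the central estimate.

**Lemma A.4.** Consider a formula of size $[m,n,t]$, and put $d=mn$. Let $\lambda\ge4$, and suppose that $\mathcal A=\{\alpha:\lambda\le\rho_\alpha<2\lambda\}$ is nonempty. Assume that
$$\sum_{\alpha\in\mathcal A}V_\alpha V_\alpha^T\preceq L_1I,\qquad\sum_{\alpha\in\mathcal A}V_\alpha^TV_\alpha\preceq L_2I,\qquad L:=\sqrt{L_1L_2}\ge1 .$$
Let $S=\sum_{\alpha\in\mathcal A}V_\alpha\otimes V_\alpha$ and $\mu=\lambda\|S\|_4$. Then
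$$\mu^4\le52L^2d^2+12Ld\,\mu\,\|R\|_4 .$$

*Proof.* Use the test tensors with $A_\alpha=V_\alpha$ for $\alpha\in\mathcal A$. By (4), $|\mathcal A|\le d/\lambda$ and $\lambda^2\le d$.

*Step 1: a lower bound on $|\Theta|$.* By (3), $\Gamma^\tau V_\alpha=(2-\rho_\alpha)V_\alpha$. Writing $U=V_\alpha V_\beta^TV_\gamma$, we get
$$-\Theta=\sum_{\alpha,\beta,\gamma\in\mathcal A}(\rho_\alpha-2)(\rho_\gamma-2)\big(\langle U,\Gamma U\rangle-2\|U\|_2^2\big).$$
Each factor $\rho-2$ lies in $[\lambda/2,2\lambda]$. By (5), applied to the family $(V_\alpha)_{\alpha\in\mathcal A}$,
$$\sum\langle U,\Gamma U\rangle\ge\lambda\sum_{\alpha,\beta,\gamma,\delta\in\mathcal A}\langle U,V_\delta\rangle^2=\lambda\|S\|_4^4 .$$
Summing first over $\alpha$ and $\gamma$ gives $\sum\|U\|_2^2\le L^2|\mathcal A|$. Hence
$$|\Theta|\ge\tfrac14\lambda^3\|S\|_4^4-8\lambda L^2d.\tag{8}$$

*Step 2: three copies reduce to two.* For symmetric $B$ we have
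$$2|\langle\psi,B\psi'\rangle|\le\langle\psi,|B|\psi\rangle+\langle\psi',|B|\psi'\rangle .$$
Put $H=\Gamma-I$. Then $H^\tau=-H$ and $|\Gamma^\tau|=|2I-\Gamma|\preceq3I+H$. So (7) gives
$$J\le[3I+H,\,3I+H,\,3I+H].$$
By (6), every term of the expansion with an odd number of factors $H$ vanishes. This includes the term $[H,H,H]$. For the same reason $[\Gamma,\Gamma,I]=[I,I,I]+[H,H,I]$, and similarly in the other positions. Thus
$$J\le18[I,I,I]+3\big([\Gamma,\Gamma,I]+[\Gamma,I,\Gamma]+[I,\Gamma,\Gamma]\big).\tag{9}$$

*Step 3: the two-copy terms.* For $m\times m$ matrices $X_k$, let
$$\varphi(X_1,X_2,X_3)=\sum_{a,\beta}\langle u_{a\beta},(X_1\otimes X_2\otimes X_3)u_{a\beta}\rangle .$$
Let $F_{kl}$ be the $m^2\times m^2$ matrix of the bilinear form in $(X_k,X_l)$ obtained by setting the remaining argument to $I$. Define $G_{kl}$ in the same way from the tensors $v_{j\beta}$. Expanding indices gives
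$$[\Gamma,\Gamma,I]=\langle F_{12},RG_{12}R^T\rangle,$$
and likewise for the pairs $13$ and $23$.

Let $C(X,Y)$ be the $\mathcal A\times\mathcal A$ matrix with entries $\langle V_\alpha,XV_{\alpha'}Y^T\rangle$. Write $S^TX=\sum_{\beta\in\mathcal A}V_\beta^TXV_\beta$. The definition of $u$ gives
$$\varphi(X_1,X_2,X_3)=\big\langle C(X_1,I),\,C(X_2,S^TX_3)\big\rangle .$$
By Bessel's inequality,
$$\|C(X,Y)\|_2^2\le\sum_{\alpha'\in\mathcal A}\|XV_{\alpha'}Y^T\|_2^2\le\min\big(L_1\|X\|_2^2\|Y\|^2,\ L_2\|X\|^2\|Y\|_2^2\big).$$
We obtain three estimates.

- Since $\|S^TI\|\le L_2$, we have $|\varphi(X_1,X_2,I)|\le L^2\|X_1\|_2\|X_2\|_2$. So $\|F_{12}\|\le L^2$.
- We have $|\varphi(X_1,I,X_3)|\le L\|X_1\|_2\|S^TX_3\|_2$. So $\|F_{13}\|_4\le L\|S\|_4$.
- Since $C(I,I)=I$, we have $\varphi(I,X_2,X_3)=\langle S^TX_2,S^TX_3\rangle$. So $\|F_{23}\|_2=\|S\|_4^2$.

The symmetry between $u$ and $v$ reverses the three factors. Therefore
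$$\|G_{12}\|_2=\|S\|_4^2,\qquad\|G_{13}\|_4\le L\|S\|_4,\qquad\|G_{23}\|\le L^2 .$$
Hölder's inequality for Schatten norms now bounds each two-copy term by $L^2\|S\|_4^2\|R\|_4^2$.

Finally, $\sum|u_{a\beta}|^2=\sum\|V_\alpha V_\beta^T\|_2^2\le L_2|\mathcal A|$, and similarly $\sum|v_{j\beta}|^2\le L_1|\mathcal A|$. So $[I,I,I]\le L^2|\mathcal A|^2$, and (9) yields
$$\sqrt J\le5Ld/\lambda+3L\|S\|_4\|R\|_4.\tag{10}$$

*Step 4: comparison.* By (4), the sum in Lemma A.2 equals $d^2$, so $|\Theta|\le d\sqrt J$. Combine this with (8) and (10), and multiply by $\lambda$:
$$\tfrac14\mu^4\le8\lambda^2L^2d+5Ld^2+3Ld\,\mu\|R\|_4 .$$
Since $\lambda^2\le d$ and $L\ge1$, the lemma follows. ∎

*Proof of Theorem 4.2.* Let $D=mn$ and $\ell=\log_2D$. We may assume that $D$ is large and that $t\le D^{3/5}$. Pass to the restriction given by Lemma A.3. The product $d$ of its two dimensions lies in $[D/4,D]$. Lemma A.4 applies to it with
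$$L=4\Phi/\sqrt D=O(t\ell/\sqrt D),$$
and $L\ge1$ because $t\ge\sqrt D$.

Put $\nu=\|R\|_4$. The $t$ largest eigenvalues of $\Gamma$ sum to $d$. By Lemma A.1, (3) and convexity,
$$\nu^4\ge\operatorname{tr}(\Gamma-2I)^4\ge t\Big(\frac dt-2\Big)^4\ge\frac{d^4}{16t^3}.\tag{11}$$

Split $R=\sum_\alpha\rho_\alpha V_\alpha\otimes V_\alpha$ according to the size of $\rho_\alpha$. The part with $\rho_\alpha<4$ has Frobenius norm at most $4\sqrt t\le4D^{3/10}$. This is below $\nu/2$, because (11) gives $\nu\ge cD^{11/20}$.

The other eigenvalues fall into at most $\ell$ dyadic ranges $[\lambda,2\lambda)$. All summands in (5) are nonnegative, so the part of $R$ in one range has Schatten $4$-norm at most $2\mu$. By the triangle inequality, some range satisfies $\nu\le4\ell\mu$. For that range, Lemma A.4 gives
$$\mu^4\le52L^2d^2+48\ell Ld\,\mu^2,$$
and hence $\mu^2\le56\ell Ld$. Therefore
$$\nu^4=O(\ell^6L^2d^2)=O(\ell^8t^2D).$$
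Comparison with (11) gives $t^5\ge cD^3/\ell^8$. The statement about lossless models follows from Lemma 4.1(c). ∎

### A.4 Proof of Theorem 4.3

Call a family $(W_\alpha)$ *contractive* if $\Gamma$, $\sum W_\alpha W_\alpha^T$ and $\sum W_\alpha^TW_\alpha$ all have norm at most $1$. Equivalently, the three flattenings of the tensor $T(i,a,\alpha)=W_\alpha(i,a)$ are contractions. For such a family put
$$N=\operatorname{tr}\Gamma,\qquad E=\Gamma+\Gamma^\tau,\qquad\eta=\|E\|_2/\sqrt N .$$

We regard $T$ as a vertex with one row leg, one column leg and one budget leg. We regard $E$ as a vertex with two row legs and two column legs. A *network* joins all legs in pairs of the same type. Its value is obtained by summing over all indices.

**Lemma A.5.** Consider a network consisting of one copy of $E$ and several copies of a contractive $T$. Suppose that every leg of $E$ is joined to a copy of $T$, and that the copies of $T$ form a connected subgraph. Then the network has absolute value at most $\eta N$.

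*Proof.* A vertex set containing $k$ copies of $T$ has $k$ budget legs, and $k$ or $k+2$ legs of each other type. The numbers of edges of the three types leaving it therefore have the same parity. So the graph has no bridge. A cut vertex of degree three would be incident to a bridge, and $E$ is not a cut vertex. Hence the graph is $2$-connected.

Given any edge of a $2$-connected graph, the vertices can be ordered so that its endpoints are first and last, and every other vertex has both an earlier and a later neighbor (Lempel et al., 1967). Choose such an order with $E$ last, and contract the network in that order.

The first vertex has Frobenius norm $\sqrt N$. Each subsequent copy of $T$ acts by a flattening or its transpose, tensored with an identity, and cannot increase this norm. The last step is an inner product with $E$. So the absolute value is at most $\sqrt N\|E\|_2=\eta N$. ∎

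**Lemma A.6.** Every nonzero contractive family of $t$ matrices satisfies $\eta\ge2^{-10}(N/t)^{10}$.

*Proof.* Let $\theta=N/t\le1$. We may assume that $\eta\le\theta^2/2$. Use the test tensors with $A_\alpha=W_\alpha$ for all $\alpha$.

*Step 1: $\Theta$ is small.* In (7), replace the three factors $\Gamma^\tau$ by $-\Gamma$ one at a time. Each difference is a network containing one $E$. Its two row tensors are connected through the index $a$, and its two column tensors through $j$. The two remaining factors connect these parts. Lemma A.5 therefore applies, and Cauchy–Schwarz for the positive form $\Gamma^{\otimes3}$ gives
$$J\le[\Gamma,\Gamma,\Gamma]+3\eta N .$$
The same replacements in (6) give
$$[\Gamma,\Gamma,\Gamma]=[\Gamma^\tau,\Gamma^\tau,\Gamma^\tau]\le-[\Gamma,\Gamma,\Gamma]+3\eta N .$$
So $J\le\frac92\eta N$. The sum in Lemma A.2 is at most $N$, and consequently $|\Theta|\le3\sqrt\eta\,N$.

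*Step 2: $-\Theta$ is close to a sum of squares.* By Cauchy–Schwarz,
$$|\langle X,\Gamma^\tau Y\rangle|\le\sum_\alpha\|X^TW_\alpha\|_2\|Y^TW_\alpha\|_2\le\|X\|_2\|Y\|_2 .$$
So $\|\Gamma^\tau\|\le1$. For any matrices $B_\alpha$, contractivity bounds both $\sum\|B_\alpha W_\beta^TW_\gamma\|_2^2$ and $\sum\|W_\alpha W_\beta^TB_\gamma\|_2^2$ by $\sum\|B_\alpha\|_2^2$.

We have $\Gamma^\tau W_\alpha=-\rho_\alpha W_\alpha+EW_\alpha$, where $\sum\|EW_\alpha\|_2^2=\operatorname{tr}(E\Gamma E)\le\eta^2N$. Making this substitution twice in $\Theta$ gives, with $U=W_\alpha W_\beta^TW_\gamma$,
$$\Big|\Theta-\sum\rho_\alpha\rho_\gamma\langle U,\Gamma^\tau U\rangle\Big|\le2\eta N .$$

The positive operator $X\mapsto\sum\rho_\alpha\rho_\gamma\langle U,X\rangle U$ has trace at most $N$. Its norm is at most $1$, since
$$\sum_{\alpha,\beta,\gamma}\langle X,U\rangle^2\le\sum_{\beta,\gamma}\|XW_\gamma^TW_\beta\|_2^2\le\|X\|_2^2 .$$
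Its inner product with $E$ is therefore at most $\eta N$ in absolute value. Replacing the remaining $\Gamma^\tau$ by $-\Gamma$, we conclude that
$$Q:=\sum\rho_\alpha\rho_\gamma\,w(\alpha,\beta,\gamma,\delta)^2\le(3\sqrt\eta+3\eta)N.\tag{12}$$

*Step 3: $Q$ is large.* Apply Lemma A.1 with $f_\alpha=\rho_\alpha$, so that $Z=(\Gamma^2)^\tau$. As in Step 2, $\|Z\|\le1$. Also $\|Z\|_2=\|\Gamma^2\|_2\le\sqrt N$. Hence
$$Q\ge\operatorname{tr}(Z\Gamma Z\Gamma)-2\eta N\ge\frac{(\operatorname{tr}Z\Gamma)^2}t-2\eta N,$$
where the second inequality holds because $\Gamma^{1/2}Z\Gamma^{1/2}$ is symmetric of rank at most $t$. Moreover,
$$-\operatorname{tr}Z\Gamma=-\operatorname{tr}(\Gamma^2\Gamma^\tau)\ge\operatorname{tr}\Gamma^3-\eta N\ge(\theta^2-\eta)N\ge\theta^2N/2 .$$
So $Q\ge(\theta^5/4-2\eta)N$. Together with (12), this gives $\theta^5/4\le3\sqrt\eta+5\eta\le8\sqrt\eta$. ∎

*Proof of Theorem 4.3.* The excess is an average over realizations of $\mathcal P$. By Lemma 4.1(a), it suffices to treat a deterministic $\mathcal P$ with $P_i^TP_i=I$. Then $t\ge n$, so we may assume that $\Delta\le1/12$.

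The diagonal blocks of $\Gamma$ are identities. Hence $\|\Gamma\|\le n$, $\operatorname{tr}\Gamma=n^2$ and $\sum W_\alpha^TW_\alpha=nI$. Put
$$F=\tfrac12(\Gamma+\Gamma^\tau)-I,\qquad G=\sum_\alpha W_\alpha W_\alpha^T .$$
The diagonal blocks of $F$ vanish, and $G_{ij}=\operatorname{tr}P_i^TP_j$. By (2),
$$2\|F\|_2^2+\|G-nI\|_2^2=n^2(n+2)\Delta\le3n^3\Delta .$$

Let $\Pi$ project onto the eigenvectors of $G$ with eigenvalue at most $2n$. An eigenvalue $s>2n$ satisfies $s\le2(s-n)^2/n$. So the discarded eigenvalues sum to at most $6n^2\Delta\le n^2/2$.

The family $(\Pi W_\alpha/\sqrt{2n})$ is therefore contractive, with $N\ge n/4$. Its operator $E$ is a compression of $(I+F)/n$. Thus
$$\eta^2\le\frac4n\cdot\frac{n^2+\|F\|_2^2}{n^2}\le\frac4n+6\Delta .$$
Lemma A.6 now gives $6\Delta+4/n\ge2^{-20}\big(n/(4t)\big)^{20}$, which proves the theorem. ∎
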